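# Epistemic Uncertainty and the Gain from Posterior Averaging: Optimal Constants for the Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For the squared loss, the excess risk (ER) of an approximate posterior is the sum of its prediction excess risk (PER) and its epistemic uncertainty, measured by the Bayesian excess risk (BER). For the log loss, where BER is a mutual information, Futami (2025) bounded PER + BER by a multiple of the square root of ER. We determine how much of the exact decomposition can be recovered, by finding the largest $c$ such that PER + $c$·BER ≤ ER for every posterior. For a Gaussian likelihood with the correct noise distribution, the answer is $c=1$, even if the regression function is misspecified. We also find the best nonlinear bound for large batches of test inputs. For a Gaussian likelihood and general centered noise of finite variance, $c$ is positive exactly when the noise dominates some Gaussian in the convex order. For classification with smallest label probabilities $\tau_1\le\tau_2$, the answer is $2\sqrt{\tau_1\tau_2}$ for one input and $\tau_1$ for batches of unrestricted size. For Laplace, logistic and Student likelihoods, it is zero already for two inputs.

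## 1 INTRODUCTION

Epistemic uncertainty (EU) is often reported as the mutual information between a parameter drawn from an approximate posterior and a label simulated from that parameter. This quantity can be computed without test labels. For the same reason, it is unclear what it says about the loss on real labels.

Futami (2025) studied this question for variational inference (VI), and identified the common EU metrics with a Bayesian excess risk. For the squared loss, he obtained

$$\mathrm{PER}+\mathrm{BER}=\mathrm{ER}.$$

Here ER is the excess risk of a posterior sample and PER is that of the posterior average. Thus BER is exactly what averaging gains.

For a well-specified model with $s^2$-sub-Gaussian log loss, his Corollary 1 states instead that

$$\mathrm{PER}+\mathrm{BER}\le 2\sqrt{s^2\,\mathrm{ER}}. \tag{1}$$

He used this to motivate subtracting a multiple of BER from the VI objective. However, when ER is small, Eq. (1) does not show that averaging gains any fraction of BER.

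We determine how far Eq. (1) can be improved toward the squared-loss identity. Table 1 gives the largest $c$ for which

$$\mathrm{PER}+c\,\mathrm{BER}\le\mathrm{ER} \tag{2}$$

holds for every posterior. We treat a single test input and also joint predictions on a batch of inputs with independent labels.

**Table 1: The optimal coefficient in Eq. (2).**

| Setting | One input | All batch sizes |
|---|---|---|
| Gaussian likelihood of variance $v^2$, Gaussian noise of variance $\sigma^2$ | $\sigma^2/v^2$ if $\sigma\le v$, otherwise $2\sigma/v-1$ | the same |
| Gaussian likelihood, centered noise of finite variance | positive iff the noise dominates a Gaussian in convex order | the same criterion |
| Classification, two smallest label probabilities $\tau_1\le\tau_2$ | $2\sqrt{\tau_1\tau_2}$ | $\tau_1$ |
| Laplace, logistic or Student likelihood, correct noise | not determined here | $0$ |

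Eq. (1) limits the fluctuations of the loss from above. Table 1 shows that, for Gaussian and categorical likelihoods, Eq. (2) needs the randomness of the labels to be bounded from *below*. For example, a Gaussian likelihood with bounded noise has coefficient zero.

Our lower bounds convert the simulated labels that define BER into labels with the true distribution, one input at a time (Section 3.1). Posteriors with two atoms show that the coefficients cannot be improved. In the Gaussian case, we also find the exact nonlinear trade-off for large batches, where capacity-achieving codes are extremal (Section 3.2). Finally, for Gaussian regression, we find exactly how much BER can be subtracted from the VI loss while keeping an upper bound on the loss of $\alpha$-divergence VI (Section 3.3).

## 2 PRELIMINARIES

Logarithms are natural. Appendix A lists the standard facts that we use.

### 2.1 Excess Risks and Epistemic Uncertainty

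We condition on the training data and write $q$ for the resulting distribution of $\theta$. It may be an exact posterior, a variational posterior or a weighted ensemble.

Fix test inputs $x_1,\dots,x_n$. For $y=(y_1,\dots,y_n)$, let

$$p_\theta(y)=\prod_{i=1}^n p(y_i|x_i,\theta),\qquad p^q(y)=\mathbb E_q\,p_\theta(y).$$

The true labels $Y$ have the product law $\nu=\bigotimes_i\nu(\cdot|x_i)$. The case $n=1$ is that of Futami (2025). Larger $n$ covers vector outputs and the batch mutual information of Kirsch et al. (2019).

The risk of a posterior sample, and the entropic risk of order $\alpha>0$ used in $\alpha$-divergence VI (Li & Gal, 2017), are

$$R_q=-\mathbb E_\nu\mathbb E_q\log p_\theta(Y),\qquad \mathrm{Ent}_\alpha=-\frac1\alpha\mathbb E_\nu\log\mathbb E_q\,p_\theta(Y)^\alpha .$$

In particular, $\mathrm{Ent}_1$ is the log loss of $p^q$. Let $R^*$ be the risk of the optimal parameter $\theta^*$. We assume that $R_q$ and $R^*$ are finite, and set

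$$\mathrm{ER}=R_q-R^*,\qquad \mathrm{PER}=\mathrm{Ent}_1-R^*.$$

To define EU, draw $\theta\sim q$ and then simulated labels $\tilde Y\sim p_\theta$. Then

$$\mathrm{BER}=I(\theta;\tilde Y)=\mathbb E_q\,\mathrm{KL}(p_\theta\|p^q).$$

### 2.2 The Optimal Coefficient

We call

$$G_\alpha=R_q-\mathrm{Ent}_\alpha\ge0$$

the **averaging gain**. Since $G_1=\mathrm{ER}-\mathrm{PER}$, Eq. (2) says that $G_1\ge c\,\mathrm{BER}$. This statement does not involve $\theta^*$.

**Definition 1.** *Fix a family of distributions for one label, and a true label law that is the same at all inputs (up to a shift in regression). Let*

$$c_n=\inf_q\frac{G_1}{\mathrm{BER}},\qquad c_\infty=\inf_{n\ge1}c_n .$$

*Here $q$ ranges over distributions on $n$-tuples from the family with finite $R_q$ and positive BER.*

The sequence $c_n$ is nonincreasing, because one can add an input at which all parameters agree. As in Eq. (1), we seek bounds valid for every $q$. Restricting to exact posteriors with arbitrary priors would not exclude our finitely supported examples: dividing their weights by the training likelihoods gives a suitable prior.

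## 3 EPISTEMIC UNCERTAINTY AND THE AVERAGING GAIN

Section 3.1 gives the coupling method, Section 3.2 the optimal bounds, and Section 3.3 their consequences for VI. The proofs are in Appendix B.

### 3.1 From Simulated Labels to True Labels

The gain depends only on $q$ and $\nu$, so we may couple these two distributions in any way.

**Lemma 1.** *Let $(\theta,Y')$ have marginals $q$ and $\nu$, with $\log p_\theta(Y')$ integrable. Then*

$$G_\alpha\ge \mathbb E\log p_\theta(Y')+R_q-\frac1\alpha I(\theta;Y'). \tag{3}$$

A good coupling makes $Y'$ fit $\theta$ while revealing little about it. We construct $Y'$ from $\tilde Y$, so that BER controls the information revealed. For regression we use the following construction.

**Lemma 2.** *Let $A=A(\theta)\in\mathbb R^n$ have finite second moment, and let $Z\sim N(0,I_n)$ be independent of $\theta$. Put $b=I(\theta;A+Z)/n$. For every $r\in[0,b]$, there is a coupling of $\theta$ with $W\sim N(0,I_n)$ such that*

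$$I(\theta;W)\le nr,\qquad \mathbb E\langle A,W\rangle\ge n\sqrt{(e^{2b}-1)(1-e^{-2r})}.$$

### 3.2 Optimal Relationships between BER and Excess Risk

#### 3.2.1 In the Case of Regression

Let $p(y|x,\theta)=N(y|m_\theta(x),v^2)$ with fixed $v>0$. The true labels are $Y_i=\mu_i+\xi_i$, where the $\xi_i$ are independent and centered, with finite variances. The means $\mu_i$ are arbitrary and need not be representable by the model. Finiteness of $R_q$ means that each $m_\theta(x_i)$ has a finite second moment under $q$.

We write $\xi\succeq N(0,\sigma^2)$ if $\mathbb Ef(\xi)\ge\mathbb Ef(\sigma Z)$ for every convex $f$, where $Z$ is standard normal. For example, this holds for the sum of $\sigma Z$ and any independent centered variable.

For $u>0$ and $b\ge0$, define

$$\Psi_u(b)=\max_{0\le r\le b}\Big\{u\sqrt{(e^{2b}-1)(1-e^{-2r})}-r\Big\},\qquad \psi(u)=\begin{cases}u^2,&u\le1,\\ 2u-1,&u>1.\end{cases}$$

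**Theorem 1.** *In this setting, assume that $\xi_i\succeq N(0,\sigma^2)$ for all $i$, with $\sigma>0$. Let $\alpha>0$ and $u=\alpha\sigma/v$. For every $n$ and $q$,*

$$\alpha G_\alpha\ \ge\ n\,\Psi_u(\mathrm{BER}/n)\ \ge\ \psi(u)\,\mathrm{BER}. \tag{4}$$

*The second inequality is strict if $\mathrm{BER}>0$.*

Taking $\sigma=v$ gives the log-loss counterpart of the squared-loss identity.

**Corollary 1.** *For the Gaussian likelihood with $\xi_i\succeq N(0,v^2)$, every posterior satisfies*

$$\mathrm{PER}+\mathrm{BER}\le\mathrm{ER},\qquad \mathrm{Ent}_\alpha+\alpha\,\mathrm{BER}\le R_q\quad(0<\alpha\le1). \tag{5}$$

These inequalities can be averaged over the inputs and the training data. Hence any PAC-Bayesian bound on ER also bounds PER + BER, with no loss in the rate or the constant.

The next theorem shows that Eqs. (4) and (5) cannot be improved.

**Theorem 2.** *Consider the Gaussian likelihood with noise $N(0,\sigma^2)$, and put $u=\alpha\sigma/v$.*

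*(a) For $n=1$ and every $\alpha>0$, the infimum of $\alpha G_\alpha/\mathrm{BER}$ over posteriors with two atoms is $\psi(u)$. In particular, $c_1=c_\infty=\psi(\sigma/v)$.*

*(b) For every $b>0$, there is a sequence of equally weighted finite ensembles on $n$ inputs such that, as $n\to\infty$,*

$$\mathrm{BER}/n\to b,\qquad \alpha G_\alpha/n\to\Psi_u(b).$$

*The same sequence works for all $\alpha,\sigma>0$.*

*(c) Suppose that $\sigma=v$ and $p_{\theta^*}=\nu$. As $n$ and $q$ vary, the set of triples $(\mathrm{PER},\mathrm{BER},\mathrm{ER})$ has closure*

$$\{(p,b,e):p\ge0,\ b\ge0,\ p+b\le e\}.$$

**Remark 1.** The coefficient one is also a ceiling for other likelihoods. Suppose that a model contains $p_0\ne p_1$ with $\mathrm{KL}(p_0\|p_1)$ finite and at most $\mathrm{KL}(p_1\|p_0)$. Take $\nu=p_0$, and put weight $\varepsilon$ on $p_1$ and the rest on $p_0$. Then $G_1\le\varepsilon\,\mathrm{KL}(p_0\|p_1)$, whereas lower semicontinuity gives $\liminf_{\varepsilon\to0}\mathrm{BER}/\varepsilon\ge\mathrm{KL}(p_1\|p_0)$. So no $c>1$ works for every true distribution in the model.

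The noise assumption of Theorem 1 is necessary for any positive coefficient.

**Theorem 3.** *Consider the Gaussian likelihood with i.i.d. centered noise $\xi$ of finite variance. The following are equivalent:*

1. *$c_1>0$;*
2. *$c_\infty>0$;*
3. *$\xi\succeq N(0,\sigma^2)$ for some $\sigma>0$.*

*In particular, $c_1=0$ for all bounded noise, even if its variance equals $v^2$.*

Heavy-tailed noise is therefore compatible with a positive coefficient. A heavy-tailed likelihood can rule one out, even when it is correct.

**Proposition 1.** *Let $p(y|x,\theta)=e^{-V(y-m_\theta(x))}$, and let the noise have density $e^{-V}$ with $\mathbb E|V(\xi)|<\infty$. Assume that $V$ is Lipschitz and that $V(y+1)-V(y)$ converges as $y\to\infty$. Then $c_2=0$. This covers the Laplace, logistic and Student likelihoods.*

#### 3.2.2 In the Case of Classification

Let the labels take $K\ge2$ values, and allow all positive probability vectors as predictions. We impose no bound on the logits.

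**Theorem 4.** *(a) Let $\tau_1\le\tau_2$ be the two smallest probabilities of the true label law. Then*

$$c_1=2\sqrt{\tau_1\tau_2},\qquad c_\infty=\tau_1 .$$

*(b) More generally, let the label laws depend on the input, with $\nu(y|x_i)\ge\tau$ for all $i$ and $y$. For every $n$, every $q$ and every $\alpha\in(0,1]$,*

$$G_\alpha\ge\alpha\tau\,\mathrm{BER}.$$

For binary labels, $c_\infty$ is exactly the Bayes error rate. It is smaller than $c_1$ because the other inputs in a batch can shift a likelihood ratio by an almost deterministic amount. They can thereby hide a disagreement at one input from the true labels.

### 3.3 Consequences for Objective Functions in VI

Futami (2025) proposed the loss $R_q-(1-\lambda)\mathrm{BER}$ and related intermediate values of $\lambda$ to intermediate values of $\alpha$. His implemented method, rBER, replaces BER by $\mathrm{Var}_q[m_\theta(x)]/(2v^2)$. Our results make the relation exact and separate the two losses.

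**Corollary 2.** *Consider the Gaussian likelihood with noise $N(0,v^2)$ and $n=1$. Let $\alpha\in(0,1]$ and $\lambda\in[0,1)$.*

*(a) The bound $\mathrm{Ent}_\alpha\le R_q-(1-\lambda)\mathrm{BER}$ holds for every $q$ if and only if $\lambda\ge1-\alpha$.*

*(b) The variance version does not bound the entropic risk, even up to an additive constant:*

$$\inf_q\Big\{R_q-(1-\lambda)\frac{\mathrm{Var}_q[m_\theta(x)]}{2v^2}-\mathrm{Ent}_\alpha\Big\}=-\infty .$$

**Remark 2.** Eq. (14) of Futami (2025) presents the variance version as an upper bound on the BER version. His Lemma 5, $\mathrm{BER}\le\mathrm{Var}_q[m_\theta(x)]/(2v^2)$, gives the opposite order, and Corollary 2 shows that the difference matters. This does not affect his PAC-Bayesian bound for the rBER loss itself.

## 4 DISCUSSION WITH EXISTING WORK

**Excess risk and EU.** The closest results are those of Futami (2025) and the earlier version by Futami et al. (2022), which build on Xu & Raginsky (2022). Besides Eq. (1), Lemma 5 of Futami (2025) yields $\mathrm{PER}+\mathrm{BER}\le2\,\mathrm{ER}$ for well-specified Gaussian models. Thus a linear rate was already available in that case. That inequality gives no positive lower bound on $\mathrm{ER}-\mathrm{PER}$, which is what Theorems 1 and 4 provide.

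**Ensemble diversity.** The squared-loss identity is a form of the ambiguity decomposition of Krogh & Vedelsby (1995). For the log loss, second-order Jensen inequalities bound the gain below by terms that depend on the label (Masegosa, 2020; Futami et al., 2021). Wood et al. (2023) discuss this dependence for averaged probabilities. Our bounds use the label-free quantity BER, and the true distribution enters only through the noise level.

**Comparisons between divergences.** If the labels are drawn from $p^q$, the mean gain is the lautum information. Palomar & Verdú (2008) showed that it dominates the mutual information on Gaussian channels. This is the first inequality of Eq. (5) averaged over a true mean drawn from $q$, whereas Eq. (5) holds for each true mean.

One case of Theorem 1 can also be deduced from Chen (2023); see Fernández-Unzueta et al. (2025) for related comparisons. Take $\alpha=1$, a well-specified Gaussian model and bounded means. Then $F=\log(p^q/\nu)$ is convex, and Chen's theorem says that $\Lambda(t)=t^{-1}\log\mathbb E_\nu e^{tF}$ is convex. Therefore

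$$\mathrm{PER}=\Lambda(1)-\Lambda(0)\le\Lambda'(1)=\mathrm{ER}-\mathrm{BER}.$$

Our proof covers every $\alpha$ and $\sigma$, and gives the optimal nonlinear bound.

**Entropic transport.** Optimizing Eq. (3) over couplings is an entropic transport problem. Bai et al. (2020) proved the analogue of Lemma 2 with the entropy power of $A$ in place of $e^{2b}-1$. By the entropy power inequality, Lemma 2 is at least as strong in its range $r\le b$. It also remains informative for finite ensembles, whose entropy power is zero.

We borrow from their proof, and from Talagrand (1996), the use of monotone maps with Gaussian integration by parts. Mixing with fresh Gaussian noise is also taken from Bai et al. The contraction property in our proof is a one-dimensional instance of the phenomenon of Caffarelli (2000).

Liu (2026) characterizes Gaussian entropic transport up to constants by a rate–distortion integral. A recent preprint (arXiv:2612.49174) gives bounds through integrated mean-square error, including a lower bound that is exact for Gaussian inputs. We do not claim that dimension-free Gaussian transport bounds are new. In particular, a coupling with $\mathbb E\langle A,W\rangle=2nb$ and $I(\theta;W)\le nb$ follows from the innovations process and the formula of Duncan (1970). The function $\Psi_u$ is a spherical form of the free energy in the random energy model of Derrida (1981).

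To our knowledge, the exact trade-off at a given BER, the characterization in Theorem 3 and the classification coefficients are new.

## 5 NUMERICAL ILLUSTRATION

Let $n=1$ and $\sigma=v=1$, with a well-specified model and $m_\theta(x)\sim N(\mu,s)$ under $q$. Then

$$\mathrm{ER}=\frac s2,\qquad \mathrm{BER}=\frac12\log(1+s),\qquad \mathrm{PER}=\mathrm{BER}-\frac{s}{2(1+s)} .$$

Writing $s=w+w^2$ with $w>0$, we have $\Psi_1(\mathrm{BER})=w-\frac12\log(1+w)$. Table 2 shows that Theorem 1 is close to equality for these posteriors when their variance is small.

**Table 2: The three terms of Eq. (4) for $\alpha=1$, from the formulas above.**

| $s$ | BER | $\Psi_1(\mathrm{BER})$ | $\mathrm{ER}-\mathrm{PER}$ |
|---|---|---|---|
| 0.11 | 0.05218 | 0.05234 | 0.05237 |
| 0.75 | 0.27981 | 0.29727 | 0.30948 |
| 2 | 0.54931 | 0.65343 | 0.78403 |

## 6 CONCLUSION AND LIMITATION

We found the largest multiple of mutual-information EU that posterior averaging is guaranteed to gain in log loss, for Gaussian regression and for classification. We also characterized the noise laws for which a Gaussian likelihood gives any such guarantee.

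The coefficients are worst-case values over posteriors, so a particular variational family may do better. Theorem 1 assumes that the likelihood variance does not depend on $\theta$, and its nonlinear bound is shown to be optimal only as $n\to\infty$. We have not determined the exact coefficient for general noise, for likelihoods with lighter tails than the Gaussian, or for classification with a fixed batch size $n\ge2$.

# Supplementary Materials

## A Notation and standard facts

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $h$ for differential entropy. We use the chain rule, data processing, the inequalities of Fano and Pinsker, and $\mathrm{KL}\le\chi^2$. We also use the following facts. For (F2) and (F3), see Cover & Thomas (2006). For (F4), see Shaked & Shanthikumar (2007, Section 3.A).

**(F1) Gibbs variational inequality.** If $f$ is $q'$-integrable, then $\log\mathbb E_qe^f\ge\mathbb E_{q'}f-\mathrm{KL}(q'\|q)$. On a finite set, equality holds for $q'\propto qe^f$.

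**(F2) Entropy inequalities.** For independent $U,U'\in\mathbb R^n$ with densities and finite second moments,

$$e^{2h(U+U')/n}\ge e^{2h(U)/n}+e^{2h(U')/n},\qquad h(U)\le\frac n2\log\frac{2\pi e\,\mathbb E\|U\|^2}{n}.$$

**(F3) Gaussian channel coding.** Let $0<r<\frac12\log(1+P)$. There are codes with $\lfloor e^{nr}\rfloor$ words in $\{a\in\mathbb R^n:\|a\|^2\le nP\}$ whose average decoding error under $N(0,I_n)$ noise tends to zero.

**(F4) Convex order.** For a centered variable $\xi$ with quantile function $F^{-1}$, let $Q_\xi(\varepsilon)=\int_{1-\varepsilon}^1F^{-1}(t)\,dt$. Then $\xi\succeq N(0,\sigma^2)$ if and only if $Q_\xi\ge\sigma Q_Z$ on $(0,1)$, where $Z$ is standard normal.

## B Proofs of the results in Section 3

### B.1 Proof of Lemma 1

Apply (F1) with $f(\theta)=\alpha\log p_\theta(y)$ and with $q'$ the law of $\theta$ given $Y'=y$. Integrating over $y\sim\nu$ gives

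$$-\alpha\,\mathrm{Ent}_\alpha\ge\alpha\,\mathbb E\log p_\theta(Y')-I(\theta;Y').$$

Divide by $\alpha$ and add $R_q$. ∎

### B.2 Proof of Lemma 2

If $r=0$, take $W$ independent of $\theta$. So assume that $0<r\le b$. Note that $b$ is finite by (F2).

**Step 1: one coordinate.** Let $n=1$ and $U=A+Z$. Its density $f(y)=\mathbb E\phi(y-A)$ is positive and continuous, and its distribution function is $F(y)=\mathbb E\Phi(y-A)$. The map $T=\Phi^{-1}\circ F$ is an increasing $C^1$ bijection of $\mathbb R$, with $T'=f/\phi(T)>0$. The variable $W^0=T(U)$ is standard normal.

The function $J=\phi\circ\Phi^{-1}$ is concave, since $J''=-1/J$. Hence

$$f(y)=\mathbb E\,J(\Phi(y-A))\le J(F(y))=\phi(T(y)).$$

Thus $0<T'\le1$. The identity $f=\phi(T)T'$ also gives

$$b=h(U)-h(Z)=\mathbb E[-\log T'(U)]. \tag{6}$$

Gaussian integration by parts in $Z$ gives $\mathbb E[ZW^0]=\mathbb E\,T'(U)$. With $S=T^{-1}$, Tonelli's theorem gives

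$$\mathbb E[UW^0]=\mathbb E\big[W^0(S(W^0)-S(0))\big]=\int S'(t)\phi(t)\,dt=\mathbb E\frac1{T'(U)}.$$

This is finite because $U$ and $W^0$ are square integrable. Subtracting the two identities,

$$\mathbb E[AW^0]=\mathbb E\Big[\frac1{T'(U)}-T'(U)\Big]=2\,\mathbb E\sinh(-\log T'(U))\ge2\sinh b .$$

The last step uses Eq. (6), the bound $-\log T'\ge0$, and convexity of $\sinh$ on $[0,\infty)$.

**Step 2: several coordinates.** Let $U=A+Z\in\mathbb R^n$. Given $U_{<i}$, the variable $Z_i$ is standard normal and independent of $A_i$, and $A_i$ almost surely has a finite conditional second moment. Apply Step 1 to this conditional law to define $W_i^0$.

Given $U_{<i}$, the variable $W_i^0$ is standard normal. Since $W^0_{<i}$ is a function of $U_{<i}$, we get $W^0\sim N(0,I_n)$.

Let $b_i\ge0$ be the mutual information between $A_i$ and $U_i$ under the conditional law. Then

$$\sum_i\mathbb Eb_i=\sum_i\big(h(U_i|U_{<i})-h(Z_i)\big)=nb.$$

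Step 1, Jensen's inequality and data processing give

$$\mathbb E\langle A,W^0\rangle\ge2\sum_i\mathbb E\sinh b_i\ge2n\sinh b,\qquad I(\theta;W^0)\le nb .$$

Since $4\sinh^2b=(e^{2b}-1)(1-e^{-2b})$, this proves the case $r=b$.

**Step 3: reducing the information.** For $r<b$, take an independent $Z'\sim N(0,I_n)$ and put

$$W=\rho W^0+\sqrt{1-\rho^2}\,Z',\qquad \rho=\sqrt{\frac{1-e^{-2r}}{1-e^{-2b}}}.$$

Then $W\sim N(0,I_n)$ and $\mathbb E\langle A,W\rangle\ge2n\rho\sinh b$, which is the required correlation.

Let $h_\theta$ denote entropy under the conditional law given $\theta$, and put $t_\theta=(h_\theta(W^0)-h(Z))/n$. Then $\mathbb Et_\theta=-I(\theta;W^0)/n\ge-b$. By (F2), for almost every $\theta$,

$$\frac{h_\theta(W)-h(Z)}n\ge\frac12\log\big(\rho^2e^{2t_\theta}+1-\rho^2\big).$$

The right side is convex and increasing in $t_\theta$. Taking expectations gives

$$-\frac{I(\theta;W)}n\ge\frac12\log\big(\rho^2e^{-2b}+1-\rho^2\big)=-r .$$

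This is the required information bound. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Write $m_\theta=(m_\theta(x_i))_{i\le n}$ and $g_\theta(y)=(\langle m_\theta,y\rangle-\|m_\theta\|^2/2)/v^2$. Then $G_\alpha=\mathbb E\,j(\mu+\xi)$, where

$$j(y)=\frac1\alpha\log\mathbb E_qe^{\alpha g_\theta(y)}-\mathbb E_q\,g_\theta(y).$$

The function $j$ is nonnegative and has at most quadratic growth. It is convex because each $g_\theta$ is affine. Replacing the $\xi_i$ one at a time by independent $N(0,\sigma^2)$ variables therefore cannot increase $G_\alpha$. It does not change BER. So we may assume that the noise is Gaussian.

Let $A=m_\theta/v$, so that $I(\theta;A+Z)=\mathrm{BER}=nb$. For $r\in[0,b]$, take $W$ from Lemma 2 and put $Y'=\mu+\sigma W$. In $\mathbb E\log p_\theta(Y')+R_q$, all terms that depend only on $\theta$ or only on the labels cancel. What remains is $(\sigma/v)\mathbb E\langle A,W\rangle$. Lemma 1 gives

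$$\alpha G_\alpha\ge u\,\mathbb E\langle A,W\rangle-I(\theta;W)\ge n\Big(u\sqrt{(e^{2b}-1)(1-e^{-2r})}-r\Big).$$

Maximizing over $r$ proves the first inequality in Eq. (4).

For the second, take $\rho=\min(u,1)$ and $r=\rho^2b$. Concavity gives $1-e^{-2r}\ge\rho^2(1-e^{-2b})$. Hence

$$\Psi_u(b)\ge2u\rho\sinh b-\rho^2b\ge(2u\rho-\rho^2)b=\psi(u)b,$$

with strict inequality if $b>0$.

If $\sigma=v$ and $\alpha\le1$, then $\psi(u)=\alpha^2$. This gives Corollary 1. ∎

### B.4 Posteriors with two atoms

Let $q$ put weight $1-\varepsilon$ on $p_0$ and weight $\varepsilon$ on $p_1$, and let $L=\log(p_1(Y)/p_0(Y))$. The definitions give

$$\alpha G_\alpha=\mathbb E_\nu\log(1-\varepsilon+\varepsilon e^{\alpha L})-\varepsilon\alpha\,\mathbb E_\nu L,\qquad \mathrm{BER}\ge\varepsilon\,\mathrm{KL}(p_1\|p^q). \tag{7}$$

For the Gaussian likelihood with $n=1$, we use means $m_0$ and $m_1=m_0+va$, with $a>0$ and $\varepsilon=e^{-a^2/2}$.

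Under $p_1$, the log-likelihood ratio has the law of $a^2/2+aZ$, so $p^q/p_1\le\varepsilon(1+e^{-aZ})$. Since $\mathbb E\log(1+e^{-aZ})\le a+1$,

$$\mathrm{BER}\ge\varepsilon\,(a^2/2-a-1). \tag{8}$$

Under the true law,

$$L=\frac av(\xi-z),\qquad z=m_0-\mu+\frac{va}2 . \tag{9}$$

By translating both means, we can choose $z$ freely without changing BER.

### B.5 Proof of Theorem 2

**(a)** Use the construction in B.4 with $\xi=\sigma Z$. Choose $z$ so that

$$\alpha L=uaZ-\psi(u)a^2/2 .$$

Let $k=\min(1,1/u)$. For $x\ge0$ we have $(1+x)^k\le1+x^k$, and hence $\log(1+x)\le x^k/k$. Therefore

$$\mathbb E\log(1-\varepsilon+\varepsilon e^{\alpha L})\le\frac1k\mathbb E(\varepsilon e^{\alpha L})^k=\frac1k\exp\Big\{\frac{a^2}2\big[k^2u^2-k(1+\psi(u))\big]\Big\}.$$

The square bracket equals $-1$, both for $u\le1$ and for $u>1$. So Eq. (7) gives

$$\alpha G_\alpha\le\varepsilon\big(1/k+\psi(u)a^2/2\big).$$

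Divide by Eq. (8) and let $a\to\infty$. This shows that the infimum is at most $\psi(u)$. Theorem 1 gives the reverse bound for every $n$.

**(b)** Put $P=e^{2b}-1$. Apply (F3) in length $n-1$, with rates increasing sufficiently slowly to $b$. Append one coordinate to each word to make its squared norm exactly $nP$. We obtain codes $a_1,\dots,a_{M_n}\in\mathbb R^n$ with vanishing decoding error, such that $\log M_n\le nb$ and $n^{-1}\log M_n\to b$.

Let $q$ be uniform on the indices, and let $m_\theta=\mu+va_\theta$. Fano's inequality and $\mathrm{BER}\le\log M_n$ give $\mathrm{BER}/n\to b$.

Write the true labels as $\mu+\sigma Z$. Since the words have equal norms,

$$\alpha G_\alpha=\mathbb E\log\mathbb E_q\,e^{u\langle a_\theta,Z\rangle}.$$

Given $Z$, draw $\theta'$ from $q_Z(\theta)\propto q(\theta)e^{u\langle a_\theta,Z\rangle}$. Put $nr=\mathbb E\,\mathrm{KL}(q_Z\|q)$. Then $I(\theta';Z)\le nr\le\log M_n\le nb$, and the equality case of (F1) gives

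$$\alpha G_\alpha=u\,\mathbb E\langle a_{\theta'},Z\rangle-nr .$$

Let $\hat Z=\mathbb E[Z|\theta']$. We have $h(Z-\hat Z)\ge h(Z|\theta')\ge h(Z)-nr$. By (F2), $\mathbb E\|Z-\hat Z\|^2\ge ne^{-2r}$, and so $\mathbb E\|\hat Z\|^2\le n(1-e^{-2r})$. The Cauchy–Schwarz inequality gives

$$\mathbb E\langle a_{\theta'},Z\rangle=\mathbb E\langle a_{\theta'},\hat Z\rangle\le n\sqrt{P(1-e^{-2r})}.$$

Thus $\alpha G_\alpha\le n\Psi_u(b)$. The matching lower limit follows from Theorem 1 and continuity of $\Psi_u$. The codes do not depend on $\alpha$ or $\sigma$.

**(c)** Here $\mathrm{PER}=\mathrm{KL}(\nu\|p^q)\ge0$, so Corollary 1 shows that every triple lies in the stated set.

Conversely, fix $(p,b,e)$ in that set and put $w=e-p-b$. All three quantities are additive for a product posterior over disjoint blocks of inputs. In terms of $A=(m_\theta-\mu)/v$, use the following three blocks.

1. One input with $A=\sqrt{2p}$. Its triple is $(p,0,p)$.
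2. A block of $k$ inputs with $A\sim N(0,(2b/k)I_k)$. Then $\mathrm{ER}=b$ and $\mathrm{BER}=\frac k2\log(1+2b/k)\to b$ as $k\to\infty$. Corollary 1 forces $\mathrm{PER}\to0$.
3. One input with $A=\sqrt{2w/\varepsilon}$ with probability $\varepsilon$, and $A=0$ otherwise. Then $\mathrm{ER}=w$ and $\mathrm{PER}\le-\log(1-\varepsilon)$, while BER is at most the binary entropy of $\varepsilon$. The triple tends to $(0,0,w)$ as $\varepsilon\to0$.

The three limits sum to $(p,b,e)$. ∎

### B.6 Proof of Theorem 3

Theorem 1 shows that statement 3 implies statement 2, which clearly implies statement 1.

Assume that $c_1>0$. Use the construction in B.4 with $z=F^{-1}(1-\varepsilon)$, where $F^{-1}$ is the quantile function of $\xi$. Since $\log(1-\varepsilon+\varepsilon e^L)\le\max(L,0)$, Eqs. (7) and (9) give

$$G_1\le\frac av\big(\mathbb E(\xi-z)_++\varepsilon z\big)=\frac av\,Q_\xi(\varepsilon).$$

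Together with Eq. (8), this yields

$$Q_\xi(\varepsilon)\ge c_1v\,\varepsilon\,(a/2-1-1/a).$$

Let $B$ be the upper tail event of $Z$ with probability $\varepsilon$. Jensen's inequality gives

$$e^{a\mathbb E[Z|B]}\le\varepsilon^{-1}\mathbb Ee^{aZ}=e^{a^2},$$

so $Q_Z(\varepsilon)\le\varepsilon a$. Letting $a\to\infty$,

$$\liminf_{\varepsilon\to0}\frac{Q_\xi(\varepsilon)}{Q_Z(\varepsilon)}\ge\frac{c_1v}2 .$$

By reflection, the noise $-\xi$ has the same coefficient $c_1$. Also $Q_\xi(1-\varepsilon)=Q_{-\xi}(\varepsilon)$, because $\xi$ is centered. Hence the same lower limit holds as $\varepsilon\to1$.

The function $Q_\xi$ is continuous and concave on $[0,1]$, vanishes at both ends, and is not identically zero. It is therefore positive on $(0,1)$. It follows that $\sigma=\inf_{(0,1)}Q_\xi/Q_Z$ is positive, and (F4) gives statement 3.

Finally, if $|\xi|\le M$, the convex function $(y-M)_+$ shows that statement 3 fails. ∎

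### B.7 Proof of Proposition 1

Put equal weights on the mean vectors $\mu-(t+1,t)$ and $\mu-(t,t+1)$. The two predictive densities differ, so BER is positive. By translation invariance, it does not depend on $t$.

With $D(y)=V(y+1)-V(y)$, the log-likelihood ratio is

$$L=D(\xi_1+t)-D(\xi_2+t).$$

It is uniformly bounded and tends to zero as $t\to\infty$. By Eq. (7) and dominated convergence, $G_1=\mathbb E\log\cosh(L/2)\to0$. ∎

### B.8 Proof of Theorem 4

**The value of $c_1$.** On the open probability simplex, define

$$f_c(p)=-\sum_y\nu_y\log p_y-c\sum_yp_y\log p_y .$$

Then $G_1-c\,\mathrm{BER}=\mathbb E_qf_c(p_\theta)-f_c(p^q)$.

Write a nonzero tangent direction as $(p_ys_y)_y$, where $\sum_yp_ys_y=0$. The second derivative of $f_c$ in this direction is

$$\sum_y\nu_ys_y^2-c\sum_yp_ys_y^2 .$$

Let $a=\max_ys_y>0$ and $b=-\min_ys_y>0$. Expanding $\sum_yp_y(a-s_y)(s_y+b)\ge0$ gives $\sum_yp_ys_y^2\le ab$, the bound of Bhatia & Davis (2000). The maximum and the minimum occur at different labels, so

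$$\sum_y\nu_ys_y^2\ge2\sqrt{\tau_1\tau_2}\,ab .$$

Thus $f_c$ is convex for $c=2\sqrt{\tau_1\tau_2}$. Jensen's inequality gives $c_1\ge2\sqrt{\tau_1\tau_2}$.

For the reverse bound, fix $a,b>0$. Let $s$ equal $a$ and $-b$ on the two rarest labels, and zero elsewhere. Let $p$ give these labels the masses $(1-\delta)b/(a+b)$ and $(1-\delta)a/(a+b)$. Spread the mass $\delta>0$ over the other labels, or take $\delta=0$ if $K=2$.

Put equal weights on the two vectors $(p_y(1\pm ts_y))_y$. By Taylor expansion, as $t\to0$,

$$\frac{G_1}{\mathrm{BER}}\to\frac{\tau_1a^2+\tau_2b^2}{(1-\delta)ab}.$$

The infimum over $a$, $b$ and $\delta$ is $2\sqrt{\tau_1\tau_2}$.

**Proof of (b).** Assume that $\tau>0$, since the other case is trivial. Write $\nu_i=\nu(\cdot|x_i)$ and $p_{\theta,i}=p(\cdot|x_i,\theta)$. Finiteness of $R_q$ makes every $\log p_{\theta,i}(y)$ integrable.

Draw $(\theta,\tilde Y)$ as in the definition of BER, and put

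$$\bar p_i=\mathbb E[p_{\theta,i}|\tilde Y_{<i}],\qquad d_i=p_{\theta,i}-\bar p_i,\qquad \rho=\alpha\tau\le\tfrac12 .$$

Construct $Y'_i$ using fresh randomness. With probability $\rho$, copy $\tilde Y_i$. Otherwise, draw from $(\nu_i-\rho\bar p_i)/(1-\rho)$, which is a probability vector because $\rho\le\tau$.

Let $H_i=(\tilde Y_{<i},Y'_{<i})$. Given $\tilde Y_{<i}$, the labels $Y'_{<i}$ are independent of $(\theta,\tilde Y_i)$. Therefore

$$\mathbb E[d_i|H_i]=0,\qquad \mathbb P(Y'_i=\cdot\,|\theta,H_i)=\nu_i+\rho d_i . \tag{10}$$

In particular, $Y'_i$ has law $\nu_i$ given $H_i$, so $Y'\sim\nu$.

Define

$$I_i=\mathbb E\,\mathrm{KL}(p_{\theta,i}\|\bar p_i),\qquad I_i^{\mathrm{rev}}=\mathbb E\,\mathrm{KL}(\bar p_i\|p_{\theta,i}).$$

Both are finite, since $\log\bar p_i(y)$ is integrable by Jensen's inequality. The chain rule gives $\sum_iI_i=\mathrm{BER}$. By Eq. (10),

$$\mathbb E\log p_\theta(Y')+R_q=\rho\sum_i\mathbb E\langle d_i,\log p_{\theta,i}-\log\bar p_i\rangle=\rho\sum_i(I_i+I_i^{\mathrm{rev}}). \tag{11}$$

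The chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$ give

$$I(\theta;Y')\le\sum_i\mathbb E\,\mathrm{KL}(\nu_i+\rho d_i\|\nu_i)\le\frac{\rho^2}\tau\sum_i\mathbb E\|d_i\|_2^2 .$$

The entries of $d_i$ sum to zero, so $\|d_i\|_\infty\le\|d_i\|_1/2$. With Pinsker's inequality, this gives

$$\|d_i\|_2^2\le\tfrac12\|d_i\|_1^2\le\mathrm{KL}(\bar p_i\|p_{\theta,i}).$$

Hence $I(\theta;Y')/\alpha\le\rho\sum_iI_i^{\mathrm{rev}}$. Substitute this and Eq. (11) into Lemma 1. The reverse divergences cancel, leaving $G_\alpha\ge\rho\,\mathrm{BER}$.

**The value of $c_\infty$.** Part (b) gives $c_\infty\ge\tau_1$. For the reverse bound, write $\tau=\tau_1\le\frac12$, and let $y_0$ be a rarest label. We use two atoms, each of which splits its mass outside $y_0$ equally among the other labels.

Fix $0<\delta<s<1$. At the first input, the atoms $0$ and $1$ give the event $\{Y_1\ne y_0\}$ the probabilities $\delta$ and $s$, respectively. Put

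$$M=\log\frac s\delta,\qquad \Delta=\log\frac{s(1-\delta)}{\delta(1-s)} .$$

The log-likelihood ratio at this input equals $M$ outside $y_0$ and $M-\Delta$ at $y_0$. Its mean under $\nu$ is $M-\tau\Delta$. Its mean under atom $1$ is the divergence $D=M-(1-s)\Delta>0$.

Now add $k$ inputs, with $k$ large. At each of them, atom $0$ gives $y_0$ the probability $3/4$, and atom $1$ gives it the probability

$$\frac34+\frac{M}{\kappa k},\qquad \kappa=4-\frac{16\tau}3>0 .$$

The log-likelihood ratio $\ell$ at each added input satisfies

$$\mathbb E_\nu e^{\ell}=1-\frac Mk,\qquad \mathbb E_\nu\ell=-\frac Mk+O(k^{-2}).$$

By independence, the total log-likelihood ratio $L$ satisfies

$$\mathbb E_\nu e^L\le e^M(1-M/k)^k\le1,\qquad -\mathbb E_\nu L=\tau\Delta+O(k^{-1}).$$

Give atom $1$ the weight $\varepsilon$. Eq. (7) and Jensen's inequality give $G_1\le-\varepsilon\,\mathbb E_\nu L$. Keeping only the first simulated label gives $\liminf_{\varepsilon\to0}\mathrm{BER}/\varepsilon\ge D$. Letting $\varepsilon\to0$ and then $k\to\infty$, we obtain

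$$c_\infty\le\tau\Delta/D .$$

As $\delta\to0$, we have $D/\Delta\to s$. Finally let $s\to1$, which gives $c_\infty\le\tau$. ∎

### B.9 Proof of Corollary 2

The bound in (a) says that $G_\alpha\ge(1-\lambda)\mathrm{BER}$. By Theorems 1 and 2(a) with $u=\alpha$, the infimum of $G_\alpha/\mathrm{BER}$ is $\alpha$. This proves (a).

For (b), put equal weights on the means $\mu\pm va$, with $a>0$. Then

$$G_\alpha=\frac1\alpha\mathbb E\log\cosh(\alpha aZ)\le a,\qquad \frac{\mathrm{Var}_q[m_\theta(x)]}{2v^2}=\frac{a^2}2 .$$

The expression in (b) is therefore at most $a-(1-\lambda)a^2/2$, which tends to $-\infty$ as $a\to\infty$. ∎
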